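# Design of Nearly Efficient Estimators From the Transients of Recurrent Neural Networks for Unconstrained Least Absolute Deviation Problems

Claude

*Autonomous unpublished manuscript*

***Abstract*—Recurrent neural networks for least absolute deviation (LAD) problems are meant to be read at equilibrium. This paper determines what two networks of Hu, Sun and Zhang estimate before they get there. The setting is unconstrained regression with $m\to\infty$ observations, $n=o(m)$ parameters, a well-conditioned model matrix with small leverages, and independent noise with a bounded symmetric density. The dual state starts at zero and the time horizon is fixed. A running mean of the network signal is shown to follow the path of Huber estimators, up to a vanishing fraction of the statistical error. One network travels this path twice as fast as the other. For noise with finite Fisher information, the best accuracy obtainable from the transient by Lipschitz, translation-equivariant readouts is found in closed form, and linear readouts approach it. If the input is scaled and the horizon is long enough, one run comes arbitrarily close to the Cramér–Rao bound without knowledge of the noise density. For standard Cauchy noise, one time unit of the unmodified network yields asymptotic efficiency above 0.90. Its equilibrium yields 0.81, and the best convex loss yields 0.88.**

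***Index Terms*—Cramér–Rao bound, Huber estimator, least absolute deviation (LAD), recurrent neural network (RNN), transient analysis.**

## I. Introduction

Consider estimating $\theta\in\Re^n$ from the observations

$$b=A\theta+e \tag{1}$$

where $A\in\Re^{m\times n}$ is known and $e$ is noise. When the noise may have heavy tails, a standard choice is to solve the least absolute deviation (LAD) problem

$$\min\ \|Ax-b\|_1. \tag{2}$$

Several recurrent neural networks (RNNs) solve (2) in a form suited to analog circuits [1]–[3]. Hu, Sun and Zhang [1] designed two particularly simple ones, NN-I and NN-II, and proved that both converge globally to an LAD solution. Their simulations suggested that NN-I is the faster.

Such guarantees describe the end of a trajectory, and treat the rest as waiting time. Yet the purpose of the circuit is to estimate $\theta$, and the equilibrium is not an efficient estimator in general. Its asymptotic efficiency is $2/\pi$ for Gaussian noise and $8/\pi^2$ for Cauchy noise [4]. This raises two questions. 1) What does the network estimate at a finite time? 2) How accurately can $\theta$ be recovered from the whole transient?

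Both are answered here for symmetric noise and $n=o(m)$, under Assumptions 1–3 below. First, the running mean of NN-II at time $t$ is asymptotically the Huber estimator [5] with threshold $1/(1+t)$. NN-I reaches the same estimator at time $t/2$. Second, when the noise has finite Fisher information, the information available to Lipschitz, translation-equivariant readouts is an explicit part of it. Scaling the input and lengthening the run makes this part approach the whole. Thus a circuit built for one convex loss can outperform the minimizer of every convex loss, whose limits were determined in [6].

Section II gives the statistical setting. Section III describes the networks and related work. Sections IV and V answer the two questions. Section VI contains examples, and Section VII concludes.

Throughout, $\|\cdot\|$ is the Euclidean norm, and scalar functions act on vectors componentwise. Limits are taken as $m\to\infty$ unless stated otherwise. The symbols $o_P$ and $O_P$ denote orders in probability, and $C$ denotes constants independent of $m$ and $n$.

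## II. Problem Formulation

The dimension $n$ may be fixed or may grow with $m$. Let $A^+=(A^TA)^{-1}A^T$ and $\Pi=AA^+$, and let $h=\max_i\Pi_{ii}$ be the largest leverage. In the following assumptions, $K$ is a constant.

*Assumption 1:* For all $x$, $\|Ax\|_1\ge m\|x\|/K$ and $\|Ax\|\le K\sqrt m\|x\|$. Moreover, $h\to0$.

*Assumption 2:* The $e_i$ are independent with a fixed bounded even density $f$. The function $F(c)=P(|e_1|\le c)$ is positive for all $c>0$.

Assumption 1 implies $\|A^+\|\le K/\sqrt m$ and $n/m\le h\to0$. It holds with probability tending to one for the matrices used in [1, Experiment 2], whose entries are independent and uniform on $[-1,1]$, whenever $n/m\to0$. This follows from standard singular value bounds [7, Th. 4.6.1] and the symmetrization argument in Lemma 1 below. No moments of the noise are assumed.

The loss of an estimator $\hat\theta$ is

$$\mathcal L(\hat\theta)=\|A(\hat\theta-\theta)\|^2/n.$$

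We say that $\hat\theta$ has *influence function* $\varphi$, a bounded odd function, if

$$\|A(\hat\theta-\theta)-\Pi\varphi(e)\|=o_P(\sqrt n). \tag{3}$$

The number $E\varphi^2=E\varphi(e_1)^2$ is then called its *variance factor*.

For independent uniform signs $\epsilon_j$ and vectors $a_j$ in a Hilbert space, expanding the fourth power gives

$$E\Big\|\sum_j\epsilon_ja_j\Big\|^4\le3\Big(\sum_j\|a_j\|^2\Big)^2. \tag{4}$$

Given $|e|$, the signs of the $e_j$ are independent and uniform. Hence $E\|\Pi\varphi(e)\|^2=nE\varphi^2$ and $E\|\Pi\varphi(e)\|^4\le Cn^2$. So (3) implies, for each $M>0$,

$$E\min\{\mathcal L(\hat\theta),M\}=E\varphi^2+O(1/M)+o(1).$$

For fixed $n$, it also implies that $(A^TA)^{1/2}(\hat\theta-\theta)$ is asymptotically normal, with covariance $E\varphi^2$ times the identity.

Finally, let $\psi_c$ be the projection onto $[-c,c]$, and let $H_c(s)=\int_0^s\psi_c$ be the Huber loss. The *Huber estimator* $x^H(c)$ is any minimizer of $\sum_iH_c((b-Ax)_i)$.

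## III. Two Neural Network Models

### A. Models

Let $g=\psi_\kappa$, where $\kappa>0$ is fixed. With the time constant set to one, the networks are

$$\textbf{NN-I:}\qquad \dot x=-A^Ty,\quad \dot y=2\big(g(y+A\bar x-b)-y\big),\quad \bar x=x-A^Ty$$

$$\textbf{NN-II:}\qquad \dot x=-2A^Tg(y+Ax-b),\quad \dot y=g(y+Ax-b)-y.$$

For $\kappa=1$, these are equations (21) and (22) of [1]. Other values of $\kappa$ are obtained from the same circuits by feeding in $b/\kappa$ and multiplying the states by $\kappa$.

*Assumption 3:* $y(0)=0$ and $\|x(0)-\theta\|\le K\sqrt n$.

Define the *signal* $u$ and an auxiliary state $v$ by

$$(u(t),v(t))=\begin{cases}(\bar x(t/2),-y(t/2))&\text{for NN-I}\\ (x(t),-y(t))&\text{for NN-II.}\end{cases} \tag{5}$$

The vector $\bar x$ is already present in the circuit of NN-I, and $x$ is its low-pass version, since $\dot x=\bar x-x$. Both networks now take the form

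$$\dot u=A^T(\alpha\gamma-\beta v),\qquad \dot v=\gamma-v,\qquad \gamma=g(v+b-Au) \tag{6}$$

with $u(0)=x(0)$ and $v(0)=0$. Here $(\alpha,\beta)=(1,1/2)$ for NN-I and $(2,0)$ for NN-II. The components of $\gamma$ are the amplifier outputs, up to sign. The *running mean* is

$$\hat u(t)=\frac{1}{1+t}\Big(u(t)+\int_0^tu(s)\,ds\Big).$$

### B. Comparison With Existing Results

The closest dynamical result is due to Osher *et al.* [8]. They showed that the time average of the Bregman inverse scale space flow equals the Lasso path, provided that variables enter only from the true support and never leave. The idea of comparing a time average with a regularization path comes from there. In (6), a positive fraction of the amplifiers may switch, and no hypothesis is made on the order or direction of switching.

The relation between Huber and LAD minimizers is studied in [9]. Early stopping of least squares gradient flow is compared with ridge regression in [10]. Tan and Bellec [11] estimate the generalization error along primal–dual iterations for nonsmooth regression. Expansions of type (3) for static estimators are classical [5], [12]. The one needed for $x^H$ is derived along the way.

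Efficient estimation under an unknown symmetric density is also classical [13], [14]. Our weighting rule is the usual minimum-variance rule, used for quantile estimators by Zhao and Xiao [15] and in general by Lavancier and Rochet [16]. What is new here is the statistical law of the network transient, the exact amount of information it offers to readouts, and the fact that one run of a fixed LAD circuit suffices for near efficiency.

## IV. Transient Analysis

Fix $T>0$ and define

$$c_t=\frac{\kappa}{1+t},\qquad \eta_c=\frac{\psi_c}{F(c)},\qquad \omega_t=(1+t)\eta_{c_t},\qquad \xi_t=\omega_t-\int_0^t\exp(s-t)\,\omega_s\,ds.$$

Note that $\omega_t(a)=g((1+t)a)/F(c_t)$. For $t\in[0,T]$, this function is bounded and Lipschitz in $t$, uniformly in $a$.

### A. Preliminaries

Let $\chi(t)$ be the diagonal matrix with entries $1\{|e_i|\le c_t\}$. Call $p\in\Re^m$ *$t$-admissible* if

$$p_i=(1+t)e_i\ \text{ when }|e_i|\le c_t,\qquad p_i\,\mathrm{sgn}(e_i)\ge\kappa+|e_i|-c_t\ \text{ otherwise.}$$

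Such a vector satisfies

$$g(p)=g((1+t)e),\qquad \big||p_i|-\kappa\big|\ge\big||e_i|-c_t\big|. \tag{7}$$

*Lemma 1:* There is a constant $\mu>0$ such that, with probability tending to one,

$$(Ax)^T\big(g(p+q+Ax)-g(p+q)\big)\ge\mu m\min\{\|x\|^2,\|x\|\}$$

for all $t\in[0,T]$, all $t$-admissible $p$, all $\|q\|\le\mu\sqrt m$ and all $x$.

*Proof:* Let $S=\{i:|e_i|\le c_T/4\}$ and $F_0=F(c_T/4)$. We use two standard inequalities for expected suprema of absolute values of sums [17, Lemma 6.3 and Th. 4.12]. Replacing centered independent terms by the uncentered terms with independent signs $\epsilon_i$ costs at most a factor two. Removing 1-Lipschitz functions that vanish at zero from the signed terms costs at most another factor two. Thus

$$E\sup_{\|x\|=1}\Big|\sum_i(1\{i\in S\}-F_0)|(Ax)_i|\Big|\le4E\|A^T\epsilon\|\le4K\sqrt{mn}=o(m).$$

With probability tending to one, therefore, $\sum_{i\in S}|(Ax)_i|\ge F_0m\|x\|/(2K)$ for all $x$.

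Let $S'=\{i\in S:|q_i|\le\kappa/4\}$. At most $16\mu^2m/\kappa^2$ indices have been removed. By the Cauchy–Schwarz inequality, they contribute at most $4\mu Km\|x\|/\kappa$ to the sum. For small $\mu$, it follows that

$$\sum_{i\in S'}|(Ax)_i|\ge F_0m\|x\|/(4K).$$

Every term of the inner product in the lemma is nonnegative. For $i\in S'$ we have $|p_i+q_i|\le\kappa/2$, so the $i$th term is at least $H_{\kappa/2}((Ax)_i)$. By Jensen's inequality, the inner product is at least $mH_{\kappa/2}(F_0\|x\|/(4K))$. Decreasing $\mu$ if necessary gives the claim. ■

Put $w(t)=\Pi\omega_t(e)$, and define $Q\in\Re^m$ by

$$Q_i=3\sqrt{1+T}\Big(w_i(0)^2+\int_0^T\dot w_i^2\,dt\Big)^{1/2}.$$

Then

$$|w_i(t)|\le Q_i/3,\qquad |w_i(t)-w_i(s)|\le Q_i\sqrt{|t-s|}. \tag{8}$$

Given $|e|$, the function $w_i$ is a sum of the functions $t\mapsto\Pi_{ij}\omega_t(|e_j|)$ with random signs. Since $\sum_j\Pi_{ij}^2=\Pi_{ii}$, inequality (4) yields

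$$E\big[Q_i^4\,\big|\,|e|\big]\le C\Pi_{ii}^2,\qquad E\|Q\|^4\le Cn^2. \tag{9}$$

*Lemma 2:* Uniformly over $t\in[0,T]$, $t$-admissible $p$, and $q$ with $|q_i|\le Q_i$ for all $i$, the vectors

$$\Delta=g(p+q)-g(p)-\chi(t)q,\qquad d(t)=\Pi\big(g(p)-\chi(t)w(t)\big)$$

have norm $o_P(\sqrt n)$.

*Proof:* Let $\tau=h^{1/3}$ and

$$B=\sup_{0\le c\le\kappa}\sum_iQ_i^2\,1\{||e_i|-c|\le\tau\}.$$

For an interval $U$ of length $2\tau$, (9) and the boundedness of $f$ give

$$E\Big(\sum_{|e_i|\in U}Q_i^2\Big)^2\le CE\Big(\sum_{|e_i|\in U}\Pi_{ii}\Big)^2\le C(\tau^2n^2+\tau nh).$$

There is a family of at most $C/\tau$ such intervals in which every $[c-\tau,c+\tau]$ is covered by two members. Hence $EB^2\le Cn^2(\tau+h)$, and $B=o_P(n)$.

We always have $|\Delta_i|\le Q_i$. By (7), $\Delta_i=0$ unless $Q_i>\tau$ or $||e_i|-c_t|\le\tau$. Therefore

$$\|\Delta\|^2\le B+\tau^{-2}\sum_iQ_i^4.$$

The last term has expectation at most $Cnh^{1/3}$, which proves the first claim.

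By (7), $\Pi g(p)=F(c_t)w(t)$. Thus $d(t)=\Pi D\Pi\omega_t(e)$, where $D=F(c_t)\mathrm{Id}-\chi(t)$ has independent centered diagonal entries. Averaging first over the signs of $e$ gives

$$E\|d(t)\|^2\le CE\,\mathrm{tr}(D\Pi D\Pi)=C\sum_i\Pi_{ii}^2\,ED_{ii}^2\le Cnh.$$

Take a grid in $[0,T]$ with mesh at most $\tau/\kappa$ and at most $C/\tau$ points. The maximum of $\|d\|^2$ on this grid is $O_P(nh/\tau)=o_P(n)$. If $|t-s|\le\tau/\kappa$, then $|c_t-c_s|\le\tau$, and (8) gives

$$\begin{aligned}\|d(t)-d(s)\|&\le\|w(t)-w(s)\|+C\tau\|w(s)\|+\|(\chi(t)-\chi(s))w(s)\|\\&\le C\sqrt\tau\,\|Q\|+\sqrt B=o_P(\sqrt n).\end{aligned}$$

This proves the second claim. ■

### B. The Huber Path

*Theorem 1:* Let Assumptions 1–3 hold, and fix $0<t_0<T$. The following statements hold for both networks.

1) The signal $u(t)$ has influence function $\xi_t$. More precisely, the remainder $\mathcal E(t)=\|A(u(t)-\theta)-\Pi\xi_t(e)\|$ satisfies

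$$\sup_{t_0\le t\le T}\mathcal E(t)+\int_0^T\mathcal E(t)\,dt=o_P(\sqrt n).$$

2) Both $\hat u(t)$ and $x^H(c_t)$ have influence function $\eta_{c_t}$, uniformly on $[t_0,T]$. In particular,

$$\sup_{t_0\le t\le T}\Big\|A\Big(\hat u(t)-x^H\Big(\frac{\kappa}{1+t}\Big)\Big)\Big\|=o_P(\sqrt n).$$

3) For fixed $t>0$, $\|\gamma(t)-g((1+t)e)\|=O_P(\sqrt n)$. The fraction of indices with $|\gamma_i(t)|<\kappa$ tends to $F(c_t)$ in probability.

*Proof:* Translating $u$, we may take $\theta=0$ and $b=e$. We construct an approximate trajectory and then show that (6) follows it.

Let $v^0$ solve the uncoupled equations

$$\dot v^0=g(v^0+e)-v^0,\qquad v^0(0)=0$$

and put $p=v^0+e$. If $|e_i|\le c_t$, then $v_i^0(t)=te_i$. If $e_i>c_t$, comparison with the solution for the input $c_t$ gives $v_i^0(t)\ge tc_t=\kappa-c_t$. Negative inputs are symmetric. Hence $p(t)$ is $t$-admissible.

Define

$$z(t)=\Pi\xi_t(e),\qquad v^1(t)=-\int_0^t\exp(s-t)\chi(s)w(s)\,ds,\qquad q=v^1-z.$$

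From the definition of $\xi_t$,

$$z(t)=w(t)-\int_0^t\exp(s-t)w(s)\,ds,\qquad z(t)+\int_0^tz(s)\,ds=w(t). \tag{10}$$

By (8), $|q_i|\le Q_i$. If $\chi_{ii}(t)=1$, then $\chi_{ii}(s)=1$ for all $s\le t$, and so $q_i(t)=-w_i(t)$. Thus $\chi q=-\chi w$.

Set $u^a=A^+z$, $v^a=v^0+v^1$ and $\gamma^a=g(p)-\chi w$. In the notation of Lemma 2,

$$\dot v^a=\gamma^a-v^a,\qquad v^a+e-Au^a=p+q,\qquad g(p+q)=\gamma^a+\Delta,\qquad \Pi\gamma^a=d.$$

Let

$$\varepsilon=m^{-1/2}+\sup_{t\le T}(\|\Delta\|+\|d\|)=o_P(\sqrt n).$$

Since $\Pi v^a(t)=\int_0^t\exp(s-t)d(s)\,ds$, we have $\|\Pi v^a\|\le\varepsilon$. Since $\xi_t$ is bounded and Lipschitz in $t$, we also have $\|u^a\|+\|\dot u^a\|\le C\le C\sqrt m\,\varepsilon$.

Now put $\delta=u-u^a$, $r=\|\delta\|$, $\nu=\|v-v^a\|$ and

$$\Gamma=g(p+q-A\delta)-g(p+q).$$

Because $g$ is bounded and 1-Lipschitz,

$$\|\gamma-\gamma^a-\Gamma\|\le\nu+\varepsilon,\qquad \|\Gamma\|\le C\sqrt m\min\{r,1\}.$$

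We work on the event that Lemma 1 holds and $\|Q\|\le\mu\sqrt m$. By (9), its probability tends to one. On this event,

$$(A\delta)^T\Gamma\le-\mu mr\min\{r,1\}.$$

Using $A^T=A^T\Pi$ in (6), we obtain

$$\dot\delta=\alpha A^T\Gamma+A^T\big[\alpha(\gamma-\gamma^a-\Gamma)+\alpha d-\beta(v-v^a)-\beta\Pi v^a\big]-\dot u^a.$$

Also, $\dot\nu\le\|\gamma-\gamma^a\|-\nu$. As $\alpha\ge1$, there is a constant $C_1$ such that, almost everywhere,

$$\begin{aligned}\dot r&\le-\mu m\min\{r,1\}+C_1\sqrt m\,(\nu+\varepsilon)\\ \dot\nu&\le C_1\sqrt m\min\{r,1\}+\varepsilon.\end{aligned} \tag{11}$$

Consider the Lyapunov function

$$V=\nu+\frac{C_1r}{\mu\sqrt m}.$$

The terms containing $\min\{r,1\}$ cancel, leaving $\dot V\le C(V+\varepsilon)$. Assumption 3 gives $r(0)\le C\sqrt n$, so $V(0)\le C\sqrt{n/m}$. By Gronwall's inequality,

$$\varepsilon':=\varepsilon+\sup_{t\le T}\nu(t)=o_P(\sqrt n).$$

Let $r_0=2C_1\varepsilon'/(\mu\sqrt m)=o_P(\sqrt{n/m})$. With probability tending to one, $r_0\le1$. Then (11) gives $\dot r\le-\frac12\mu m\min\{r,1\}$ whenever $r\ge r_0$. Consequently $r\le\max\{r_0,\bar r\}$, where

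$$\dot{\bar r}=-\tfrac12\mu m\min\{\bar r,1\},\qquad \bar r(0)=\max\{r(0),1\}.$$

The function $\bar r$ reaches one in time $O(\sqrt n/m)$ and then decays exponentially at rate $\mu m/2$. Its integral is $O(n/m)=o(\sqrt{n/m})$, and it is exponentially small in $m$ on $[t_0,T]$. Since $\mathcal E=\|A\delta\|\le K\sqrt m\,r$, statement 1) follows.

By (10),

$$(1+t)A\hat u(t)-w(t)=A\delta(t)+\int_0^tA\delta(s)\,ds.$$

This proves statement 2) for $\hat u$.

For the Huber estimator, put $\delta'=(1+t)x^H(c_t)-A^+w(t)$. Its optimality condition is

$$A^Tg\big((1+t)e-w-A\delta'\big)=0.$$

Apply Lemmas 1 and 2 with the admissible vector $(1+t)e$ and the perturbation $-w$. Uniformly in $t$, they give

$$\mu m\|\delta'\|\min\{\|\delta'\|,1\}\le(A\delta')^T\Pi g((1+t)e-w)\le\sqrt m\,\|\delta'\|\,o_P(\sqrt n).$$

Hence $\|\delta'\|=o_P(\sqrt{n/m})$, which completes statement 2).

Finally, for fixed $t>0$, the amplifier input $v+e-Au$ differs from $p$ by $q+(v-v^a)-A\delta$. This vector has norm $O_P(\sqrt n)$, which proves the first part of 3). For fixed $\tau>0$, only $o_P(m)$ of its components exceed $\tau$ in absolute value. By (7), every other amplifier with $||e_i|-c_t|>\tau$ is saturated exactly when $|e_i|>c_t$. Apply the law of large numbers and let $\tau\to0$. ■

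### C. Two Consequences

The first consequence is immediate from (5) and Theorem 1.

*Corollary 1:* Let both networks receive the same data, under Assumptions 1–3. Uniformly on compact subsets of $(0,\infty)$,

$$\|A(\bar x_{\rm I}(t)-x_{\rm II}(2t))\|=o_P(\sqrt n).$$

In this sense NN-I is exactly twice as fast as NN-II. The two problem sets with $m>n$ in [1, Table I] show time ratios of 2.2 and 2.6. Those experiments have constraints and random initial states, so the corollary does not cover them.

The second consequence concerns the approach to the LAD variance factor $1/(4f(0)^2)$ of [4]. For smooth noise densities, the signal approaches it from above and the running mean from below.

*Corollary 2:* Suppose also that $f_0=f(0)>0$ and that $f$ is differentiable at zero. As $t\to\infty$,

$$4f_0^2E\xi_t^2=1+\tfrac23f_0c_t+o(c_t),\qquad 4f_0^2E\eta_{c_t}^2=1-\tfrac43f_0c_t+o(c_t).$$

*Proof:* Evenness gives $f(c)=f_0+o(c)$ and $F(c)=2f_0c+o(c^2)$. The second formula follows from

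$$E\psi_c^2=c^2(1-F(c))+\tfrac23f_0c^3+o(c^3).$$

Integration by parts gives $\xi_t=\exp(-t)\omega_0+\int_0^t\exp(s-t)\dot\omega_s\,ds$. With $c=c_s$, for almost every $s$,

$$\dot\omega_s(a)=\frac{a\,1\{|a|<c\}}{F(c)}+\frac{2cf(c)\psi_c(a)}{F(c)^2}.$$

This is bounded uniformly in $s$ and $a$. Hence times $s<t-\sqrt t$ contribute $o(c_t)$. For the remaining times, $c_t\le c_s\le c'$, where $c'=c_{t-\sqrt t}=(1+o(1))c_t$.

It follows that $2f_0\xi_t(a)$ equals $2a/c_t+o(1)$ for $|a|<c_t$, equals $\mathrm{sgn}(a)+o(c_t)$ for $|a|>c'$, and is bounded in between. Its mean square is therefore $\frac83f_0c_t+1-2f_0c_t+o(c_t)$. ■

## V. Design of Readouts

In this section Assumptions 1–3 hold. In addition, $f$ is absolutely continuous with finite Fisher information $I(f)=E\ell^2$, where $\ell=-f'/f$. The Cramér–Rao bound for (1) corresponds to the variance factor $1/I(f)$.

With $c_T=\kappa/(1+T)$ and $0/0=0$, define

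$$J(\kappa,T)=\frac{\big(F(c_T)-2c_Tf(c_T)\big)^2}{\int_{-c_T}^{c_T}s^2f(s)\,ds}+2\int_{c_T}^{\kappa}\frac{f'(s)^2}{f(s)}\,ds+\frac{4f(\kappa)^2}{1-F(\kappa)}. \tag{12}$$

We show that this is the information available from the signal on $[0,T]$.

### A. Linear Readouts

*Lemma 3:* Let $\mathcal H$ be the closed span of $\{\psi_c:c_T\le c<\kappa\}$ in $L^2(f)$, and let $\ell^*$ be the orthogonal projection of $\ell$ onto $\mathcal H$. Then $E(\ell^*)^2=J(\kappa,T)>0$, and

$$E[\ell^*\eta_{c_t}]=E[\ell^*\xi_t]=1,\qquad 0\le t\le T. \tag{13}$$

*Proof:* As $c'\downarrow c$, the quotient $(\psi_{c'}-\psi_c)/(c'-c)$ tends in $L^2(f)$ to $\mathrm{sgn}(s)1\{|s|>c\}$. Together with $\psi_{c_T}$, these step functions generate all odd functions in $L^2(f)$ that are linear on $[0,c_T]$ and constant on $(\kappa,\infty)$. Every generator of $\mathcal H$ has this form, so this space is $\mathcal H$.

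The projection can therefore be computed separately on the three ranges of $|s|$. Integration by parts gives

$$\int_{-c_T}^{c_T}s\ell f\,ds=F(c_T)-2c_Tf(c_T),\qquad \int_{|s|>\kappa}\mathrm{sgn}(s)\ell f\,ds=2f(\kappa).$$

These identities yield (12).

Likewise $E[\ell\psi_c]=F(c)$, so $E[\ell\eta_c]=1$ and

$$E[\ell\xi_t]=1+t-\int_0^t\exp(s-t)(1+s)\,ds=1.$$

Since $\eta_{c_t},\xi_t\in\mathcal H$, this proves (13). In particular, $\ell^*\ne0$. ■

*Theorem 2:* For every $\varepsilon>0$, there are finitely many times $t_j\in(0,T]$ and real weights $\rho_j$ summing to one such that

$$\hat\theta=\sum_j\rho_j\hat u(t_j) \tag{14}$$

has variance factor at most $1/J(\kappa,T)+\varepsilon$. The times and weights do not depend on $A$, $m$ or $n$. Moreover, $J(\kappa,T)\to I(f)$ as $\kappa\to\infty$ and $T/\kappa\to\infty$.

*Proof:* Approximate $\ell^*$ in $L^2(f)$ by a finite sum $\varphi=\sum_ja_j\eta_{c_{t_j}}$ with $t_j\in(0,T]$. By (13), $\sum_ja_j=E[\varphi\ell^*]$, which is close to $J=J(\kappa,T)$. Put $\rho_j=a_j/\sum_la_l$.

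By Theorem 1, the estimator (14) has variance factor $E\varphi^2/(E[\varphi\ell^*])^2$. This tends to $1/J$ as $\varphi\to\ell^*$. The last assertion follows from

$$2\int_{c_T}^\kappa f'^2/f\le J(\kappa,T)\le I(f).\qquad ■$$

### B. Nonlinear Readouts

A *readout* is a map $R$ from continuous paths $[0,T]\to\Re^n$ to $\Re^n$ that satisfies $R(0)=0$, $R(u+x)=R(u)+x$ for constant $x$, and

$$\|R(u)-R(u')\|\le L\Big(\sup_{t_0\le t\le T}\|u-u'\|+\int_0^T\|u-u'\|\,dt\Big).$$

The map may depend on $A$ and $f$, but $L$ and $t_0\in(0,T)$ are fixed as $m\to\infty$. The Lipschitz condition means that the readout has bounded gain. Every estimator (14) is a readout. The next theorem shows that nonlinear processing gains nothing.

*Theorem 3:* For every sequence of readouts,

$$\lim_{M\to\infty}\ \liminf_{m\to\infty}\ E\min\{\mathcal L(R(u)),M\}\ge\frac1{J(\kappa,T)}.$$

*Proof:* See the Appendix. ■

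### C. Unknown Noise Density

The weights can be obtained from the amplifiers during the same run. Fix an integer $k\ge1$ and take

$$\kappa=k+1,\qquad t_j=\frac{k(k+1)}j-1,\qquad j=1,\dots,k^2.$$

Then $t_j>0$ and $c_{t_j}=j/k$. Let $\hat F_j$ be the fraction of unsaturated amplifiers at time $t_j$. Define

$$\hat\eta_j=\frac{\gamma(t_j)}{(1+t_j)\hat F_j},\qquad \hat\Sigma_{jl}=\frac1m\hat\eta_j^T\hat\eta_l$$

with $\hat\eta_j=0$ if $\hat F_j=0$. Let $\hat\rho$ minimize $\rho^T\hat\Sigma\rho+\|\rho\|^2/k$ subject to $\sum_j\rho_j=1$, and set

$$\hat\theta_k=\sum_j\hat\rho_j\hat u(t_j).$$

Nothing in this construction depends on $f$.

*Theorem 4:* For every fixed $k$, the estimator $\hat\theta_k$ has an influence function. Its variance factor $V_k$ satisfies $\lim_{k\to\infty}V_k=1/I(f)$.

*Proof:* By statement 3) of Theorem 1, $\|\hat\eta_j-\eta_{j/k}(e)\|=o_P(\sqrt m)$. Hence $\hat\Sigma_{jl}\to\Sigma_{jl}=E[\eta_{j/k}\eta_{l/k}]$ in probability. The minimization is strongly convex, so $\hat\rho$ converges in probability to the minimizer $\rho^{(k)}$ for $\Sigma$. By statement 2), $\hat\theta_k$ has influence function $\sum_j\rho^{(k)}_j\eta_{j/k}$.

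This function has inner product one with $\ell$. The Cauchy–Schwarz inequality therefore gives $V_k\ge1/I(f)$.

Given $\varepsilon>0$, Theorem 2 with large $\kappa$ and $T/\kappa$ supplies a finite combination of functions $\eta_c$ whose weights sum to one and whose mean square is at most $1/I(f)+\varepsilon$. Keep its weights and round its distinct thresholds to the grid $\{j/k\}$. For large $k$, this gives a feasible vector for the minimization, with norm independent of $k$. Since $c\mapsto\eta_c$ is continuous in $L^2(f)$, we obtain $\limsup_kV_k\le1/I(f)+\varepsilon$. ■

## VI. Numerical Examples

The *efficiency* of an estimator with variance factor $V$ is $1/(VI(f))$. The values below are evaluations of (12), and no simulation is involved.

*Example 1:* For standard Cauchy noise, $I(f)=1/2$. With $\vartheta=\arctan(1/2)$,

$$J(1,1)=\frac{2(\vartheta-2/5)^2}{\pi(1/2-\vartheta)}+\frac14-\frac{\vartheta-6/25}{\pi}+\frac2{\pi^2}\approx0.4524.$$

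So a linear readout of the unmodified NN-II over one time unit, or of NN-I over half a time unit, has efficiency above $0.904$. For fixed $n$, the best efficiency attainable by minimizing a convex loss of the residuals is about $0.878$ [6].

Waiting longer adds almost nothing, since $J(1,\infty)=1/4+2/\pi^2\approx0.4526$. Scaling the input does help. For $\kappa=2+\sqrt3$, the best efficiency tends to about $0.993$ as $T\to\infty$.

*Example 2:* Table I compares the equilibrium with the best readouts of the unmodified networks. For Laplace noise, LAD is the maximum likelihood estimator, and waiting is useful.

**TABLE I. Asymptotic Efficiencies for $\kappa=1$**

| Standard noise law | LAD equilibrium | Readouts, $T=1$ | Readouts, $T\to\infty$ |
|---|---|---|---|
| Gaussian | 0.637 | 0.937 | 0.937 |
| Cauchy | 0.811 | 0.905 | 0.905 |
| Laplace | 1 | 0.889 | 1 |

## VII. Conclusion

Under Assumptions 1–3, the running means of NN-I and NN-II follow the Huber path, and NN-I does so at twice the speed. When the noise has finite Fisher information, (12) gives the exact limit of accuracy for bounded-gain equivariant readouts, and linear readouts approach it. With weights measured from its own amplifiers, one run of either circuit can come arbitrarily close to the Cramér–Rao bound.

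The results let $m\to\infty$ with the time horizon fixed. They do not cover constrained problems, asymmetric noise, or $n$ proportional to $m$.

## Appendix

*Proof of Theorem 3:* Take $\theta=0$, write $J=J(\kappa,T)$, and let $z(t)=\Pi\xi_t(e)$. Put $X=AR(A^+z)$. Statement 1) of Theorem 1 and the Lipschitz condition give

$$\|AR(u)-X\|=o_P(\sqrt n).$$

Also $\|X\|\le C\|Q\|$, so $E\|X\|^4\le Cn^2$ by (9). Therefore

$$E\min\{\mathcal L(R(u)),M\}\ge E\|X\|^2/n-C/M-o(1).$$

It suffices to prove that $\liminf E\|X\|^2/n\ge1/J$.

Fix an integer $k\ge1$ and put $s_j=jT/k$ for $0\le j\le k$. Let $\mathcal R$ be the range of $A$. For $(z_0,\dots,z_k)\in\mathcal R^{k+1}$, define $G(z_0,\dots,z_k)$ by applying $AR$ to the piecewise linear path with values $A^+z_j$ at the times $s_j$. The map $G$ has a Lipschitz constant independent of $k$ and $m$. It also satisfies

$$G(z_0+a,\dots,z_k+a)=G(z_0,\dots,z_k)+a,\qquad a\in\mathcal R. \tag{15}$$

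Let $Z=(z(s_0),\dots,z(s_k))$. By (8) and (10), $\|X-G(Z)\|\le C\|Q\|/\sqrt k$.

Smooth $G$ by setting $\tilde G(\cdot)=E\,G(\cdot+N/k)$, where $N$ is standard Gaussian on $\mathcal R^{k+1}$. Then $\|\tilde G-G\|\le C\sqrt{n/k}$, and $\tilde G$ also satisfies (15). Hence

$$E\|X-\tilde G(Z)\|^2\le Cn/k. \tag{16}$$

Placing one derivative on the Gaussian density shows that the second derivative of $\tilde G$ in any unit direction has norm at most $Ck$.

We now use a leave-one-out expansion, as in Stein's method. Let $\Pi_i$ be the $i$th column of $\Pi$, so that $\|\Pi_i\|^2=\Pi_{ii}$. Write

$$Z=Z^{(i)}+\big(\xi_{s_0}(e_i)\Pi_i,\dots,\xi_{s_k}(e_i)\Pi_i\big)$$

where $Z^{(i)}$ is independent of $e_i$. Expand $\ell^*(e_i)\Pi_i^T\tilde G(Z)$ about $Z^{(i)}$ and average over $e_i$.

The constant term vanishes because $\ell^*$ is odd. By (13), the linear term becomes $\Pi_i^T$ times the derivative of $\tilde G$ in the direction $(\Pi_i,\dots,\Pi_i)$. By (15), this equals $\Pi_{ii}$. The remainder is at most $C_k\Pi_{ii}^{3/2}$ in absolute value, because $\xi_t$ is bounded and $E|\ell^*|<\infty$. Summing over $i$ gives

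$$E\big[\tilde G(Z)^T\Pi\ell^*(e)\big]\ge n\big(1-C_k\sqrt h\big).$$

Since $E\|\Pi\ell^*(e)\|^2=nJ$ and $h\to0$, the Cauchy–Schwarz inequality yields

$$\liminf_{m\to\infty}E\|\tilde G(Z)\|^2/n\ge1/J.$$

Combining this with (16) and letting $k\to\infty$ proves the theorem. ■
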